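# Near-Optimal Stationary State Estimation Over Many Markovian Packet Drop Channels: The Information Rate Bounds the Number of Channels That Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal stationary estimator over $m$ independent two-state Markovian packet drop channels is determined by $2^m$ coupled algebraic Riccati equations (CAREs). We show that, up to a factor $1+\varepsilon$ in the error covariance, the exponent $m$ can be replaced by a multiple of an information rate. The sensors are scalar with uncorrelated noises, and the process noise covariance is positive definite. For every $\varepsilon\in(0,1]$ we find a set of at most $c\,\mathcal I/\varepsilon$ channels and an estimator whose stored gains are indexed by these channels alone. Its error covariance is at most $1+\varepsilon$ times the optimal stationary one whenever the latter exists. Here $\mathcal I$ is the information rate of a lossless Kalman filter, and $c$ depends only on the distance of the transition probabilities from $0$ and $1$. No stability margin or block structure is assumed. For a fixed plant, fixed $c$ and $\varepsilon$, and sensors of bounded precision, the number of CAREs becomes polynomial in $m$. For mean-square (MS) detectability the reduction is exact, and the number of retained channels obeys a sharp bound in terms of the Mahler measure of the plant.

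## 1 Introduction

Sensors in a networked control system often report over separate wireless links, each of which loses packets in bursts. The best linear estimator is then the time-varying Kalman filter (TVKF). Its stability was analyzed in [2] for independent losses and in [3,4] for Markovian losses. Its gain depends on the whole loss history and must be computed online.

Stationary jump estimators use gains computed off-line [5,6]. Trade-offs between the number of gains and the accuracy are explored in [7,8]. Xu, Gu, Gupta and Tang [1] obtained the optimal stationary estimator for $m$ independent Markovian channels and characterized its existence. Their solution needs $2^m$ CAREs, and their MS detectability test needs $2^m$ linear matrix inequalities (LMIs). They also gave a sufficient test and a locally optimal estimator, both of linear complexity. These rely on a block triangular form with $m$ at most the plant order, and the loss of performance is not bounded. How to fuse a larger number of sensors at low complexity is left open in [1, Remark 5].

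Related problems arise in control. For temporally independent fading, MS small gain theorems avoid enumerating the modes [9,10], and the topological entropy of the plant measures the channel resources needed for stabilization [11]. With several Markovian channels, the optimal controller again involves all the modes [12]. Concentration bounds for the Kalman filter with randomly selected sensors are given in [13].

We ask how many of the $m$ channels need to be treated as jump variables. The contributions are as follows.

1. At most $c\,\mathcal I/\varepsilon$ channels need to be retained (Theorem 3). Making all the others lossless, with rescaled noise, changes the optimal covariance by a factor of at most $1+\varepsilon$. An explicit estimator for the true channels achieves this factor, however close the system is to losing MS detectability. The order $\mathcal I/\varepsilon$ cannot be improved for this reduction.
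2. MS detectability is decided exactly by a set of channels whose size is bounded in terms of the topological entropy and the channel quality (Theorem 2). If every channel delivers with probability at least $1/2$ from either state, then at most $M(A)^2$ LMIs are needed for any $m$, where $M(A)$ is the Mahler measure.
3. A Markovian channel can be treated as lossless when it carries little information per step (Theorem 1). Under a cut-set condition, constant gains from one standard Riccati equation are within $1+\varepsilon$ of the TVKF itself (Corollary 2).

The main tool is an extension of the $2^m$ coupled Lyapunov equations from block diagonal matrices to full matrices, where they have a supersolution in Kronecker product form. Several ideas are borrowed. Square-root embeddings of Markov chains come from quantum information [15,16], and tensorizing a two-point inequality follows [17]. Our lower bound extends a concavity argument from sensor scheduling [14]. The selection of channels is a dynamic analogue of the coherence-reducing reweighting in [18]. The order of the corrections comes from rate splitting [19].

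Section 2 introduces the reduced systems. Section 3 analyzes a sequential estimator. Section 4 selects the channels and proves the main results. Section 5 gives examples, and Section 6 concludes.

We write $[m]=\{1,\ldots,m\}$ and $X'$ for the transpose of $X$. Inequalities, monotonicity and concavity of matrices refer to the semidefinite order. For $K\subseteq[m]$, the matrix $C_K$ consists of the rows of $C$ indexed by $K$, $\mathbf 1_K$ is the indicator vector, and $\delta(K)=\sum_{i\in K}\delta_i$. The Mahler measure $M(A)$ is the product of $\max\{1,|z|\}$ over the eigenvalues $z$ of $A$.

## 2 Optimal Stationary Estimator and Reduced Systems

Consider
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i\in[m],\tag{1}$$
where $x(k)\in\mathbb R^n$, $y_i(k)\in\mathbb R$ and $C_i\ne0$. The noises are zero-mean, white, and uncorrelated with each other and with $x(0)$. Their covariances are $Q>0$ and $R_i>0$. Put $R=\operatorname{diag}\{R_i\}$. The pair $(C,A)$ is detectable.

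Let $\gamma_i(k)=1$ if $y_i(k)$ arrives, and $\gamma_i(k)=0$ otherwise. The $\gamma_i$ are stationary Markov chains, independent of each other and of the variables in (1), with transition matrices
$$P_i=\begin{bmatrix}1-q_i&q_i\\ p_i&1-p_i\end{bmatrix},\qquad 0<p_i,q_i<1 .$$
These assumptions hold throughout. Define
$$\pi_i=\frac{q_i}{p_i+q_i},\quad \lambda_i=\min\{q_i,1-p_i\},\quad g_i=\Big(\sqrt{p_i(1-q_i)}+\sqrt{q_i(1-p_i)}\Big)^2 .$$
Then $0<\lambda_i\le\pi_i<1$ and $0<g_i\le1$. For $K\subseteq[m]$, the chain $\gamma_K=(\gamma_i)_{i\in K}$ has transition matrix $P_K=\bigotimes_{i\in K}P_i$ and stationary law $\mu_K$. The index $K$ is omitted when $K=[m]$.

As in [1], a *jump estimator* has the form
$$\hat x(k+1)=A\hat x(k)+L_{\gamma(k)}\Gamma_{\gamma(k)}[y(k)-C\hat x(k)],\qquad \Gamma_\gamma=\operatorname{diag}\{\gamma_i\}.\tag{2}$$
Let $e=x-\hat x$ and $A_\gamma=A-L_\gamma\Gamma_\gamma C$. Two-state chains are reversible, so $W_k(\gamma)=\mathbb E[e(k)e(k)'\mid\gamma(k)=\gamma]$ satisfies
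$$W_{k+1}(\gamma)=\sum_{\bar\gamma}P(\gamma,\bar\gamma)\big[A_{\bar\gamma}W_k(\bar\gamma)A_{\bar\gamma}'+L_{\bar\gamma}\Gamma_{\bar\gamma}R\,\Gamma_{\bar\gamma}L_{\bar\gamma}'+Q\big].\tag{3}$$

The estimator is *MS stable* if the linear part $\mathcal L$ of (3) has spectral radius less than one. This holds if and only if $W>\mathcal L(W)$ for some $W>0$ [6, Theorem 3.9]. Since $Q>0$, it also holds if and only if the nondecreasing iterates of (3) from $W_0=0$ are bounded. The system is *MS detectable* if some jump estimator is MS stable.

**Definition 1.** The *$K$-reduced system* is obtained by making each channel $i\notin K$ lossless and replacing its noise variance by $R_i/\pi_i$.

This system has $2^{|K|}$ modes $\theta\in\{0,1\}^K$. Its information matrices and Riccati iteration are
$$S_K(\theta)=\sum_{i\in K}\frac{\theta_i}{R_i}C_i'C_i+\sum_{i\notin K}\frac{\pi_i}{R_i}C_i'C_i,$$
$$X^K_{k+1}(\theta)=\sum_{\bar\theta}P_K(\theta,\bar\theta)\Big[A\big(X_k^K(\bar\theta)^{-1}+S_K(\bar\theta)\big)^{-1}A'+Q\Big],\qquad X_0^K(\theta)=Q.\tag{4}$$
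The following facts are standard [1,6].

**Lemma 1.** The sequence $X_k^K$ is nondecreasing. It is bounded if and only if the $K$-reduced system is MS detectable. In that case let $X^K$ be its limit. Then $\Sigma_K=\sum_\theta\mu_K(\theta)X^K(\theta)$ is the least stationary error covariance among MS stable jump estimators for that system.

**Proof.** By completion of squares, the right side of (4) is the minimum over the gains of the right side of (3), written for the reduced system. It is therefore monotone, and $X_1^K\ge X_0^K$ gives the first claim. The iterates lie below the stationary solution of (3) for every MS stable estimator. If they are bounded, their limit is a fixed point of (3) for the minimizing gains, so these gains are MS stable. ∎

Write $\Sigma^*=\Sigma_{[m]}$. The matrices $\mu(\gamma)X(\gamma)$ solve the CAREs of [1], and $\Sigma^*$ is the covariance of the optimal stationary estimator.

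**Lemma 2.** If the system is MS detectable, then so is every $K$-reduced system, and $\Sigma_K\le\Sigma^*$. In all cases, the prediction covariance $\Pi_k$ of the TVKF satisfies $\liminf_k\operatorname{tr}\mathbb E[\Pi_k]\ge\operatorname{tr}\Sigma_\emptyset$.

**Proof.** For a family of matrices $Z(\theta)>0$, put
$$\Psi_\theta(Z)=\Big(\sum_{\bar\theta}P_K(\theta,\bar\theta)AZ(\bar\theta)^{-1}A'+Q\Big)^{-1}.$$
With $\bar u=\sum_{\bar\theta}P_K(\theta,\bar\theta)u_{\bar\theta}$, we have
$$x'\Psi_\theta(Z)x=\min_{u}\Big\{\sum_{\bar\theta}P_K(\theta,\bar\theta)u_{\bar\theta}'Z(\bar\theta)u_{\bar\theta}+(x-A\bar u)'Q^{-1}(x-A\bar u)\Big\}.\tag{5}$$
Hence $\Psi_\theta$ is monotone and concave.

Write a full mode as $(\theta,\eta)$ with $\eta\in\{0,1\}^{K^c}$. Let $Z_k=X_k^{-1}$ and $\bar Z_k(\theta)=\sum_\eta\mu_{K^c}(\eta)Z_k(\theta,\eta)$. Convexity of the matrix inverse gives
$$Z_{k+1}(\theta,\eta)\le\sum_{\bar\eta}P_{K^c}(\eta,\bar\eta)\,\Psi_\theta\big(Z_k(\cdot,\bar\eta)+S(\cdot,\bar\eta)\big).$$
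Averaging over $\eta$ and using concavity yields $\bar Z_{k+1}(\theta)\le\Psi_\theta(\bar Z_k+S_K)$. By induction, $\bar Z_k\le(X_k^K)^{-1}$. Therefore
$$\sum_\eta\mu_{K^c}(\eta)X_k(\theta,\eta)\ge\bar Z_k(\theta)^{-1}\ge X_k^K(\theta),$$
and Lemma 1 gives the first statement.

For the TVKF take $K=\emptyset$. We have $\Pi_1\ge Q$, and Jensen's inequality gives $\mathbb E[\Pi_{k+1}^{-1}]\le\Psi(\mathbb E[\Pi_k^{-1}]+S_\emptyset)$. Thus $\mathbb E[\Pi_{k+1}]\ge X_k^\emptyset$. ∎

The matrix $\Sigma_\emptyset$ is the stabilizing solution of a standard Riccati equation. Define the *information rate*
$$\mathcal I=\tfrac12\ln\det(I+\Sigma_\emptyset S_\emptyset).$$
For Gaussian noises, this is the mutual information rate between the state and the outputs of the $\emptyset$-reduced system. The innovations factorization of the output spectrum [20] and Jensen's formula give the classical identity
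$$\mathcal I=\ln M(A)+\frac12\int_{|z|=1}\ln\det\big(I+\Phi(z)Q\Phi(z)^*S_\emptyset\big)\,d\sigma(z),\tag{6}$$
where $\Phi(z)=(zI-A)^{-1}$ and $\sigma$ is the uniform probability measure. The integral is finite even when $A$ has eigenvalues on the unit circle.

## 3 A Sequential Estimator

### 3.1 Preliminaries on a single channel

In this subsection we fix one channel and drop its index. Put
$$\varphi=\begin{bmatrix}\sqrt{1-\pi}\\ \sqrt\pi\end{bmatrix},\quad \chi=\begin{bmatrix}-\sqrt\pi\\ \sqrt{1-\pi}\end{bmatrix},\quad N=\chi\chi',\quad B_b=I_2+bN,\quad D=\operatorname{diag}\{0,1\}.$$
Define the monotone linear map $\mathcal E(B)=E_0'BE_0+E_1'BE_1$, where
$$E_0=\begin{bmatrix}1-q&\sqrt{pq}\\ \sqrt{pq}&1-p\end{bmatrix},\qquad E_1=\begin{bmatrix}\sqrt{1-q}\\ \sqrt{1-p}\end{bmatrix}\begin{bmatrix}-\sqrt q&\sqrt p\end{bmatrix}.$$

**Lemma 3.** For $f=(f_0,f_1)'$ we have $\mathcal E(\operatorname{diag}f)=\operatorname{diag}(Pf)$. Moreover, $\mathcal E(B_1)=B_{1-g}$.

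**Proof.** The off-diagonal entries of the two terms of $\mathcal E(\operatorname{diag}f)$ are $\pm\sqrt{pq}\,[(1-q)f_0+(1-p)f_1]$, and they cancel. The diagonal entries of the sum are $(1-q)f_0+qf_1$ and $pf_0+(1-p)f_1$. In particular, $\mathcal E(I_2)=I_2$. Next,
$$E_0'\chi=(1-p-q)\chi,\qquad E_1'\chi=\big(\sqrt{p(1-p)}-\sqrt{q(1-q)}\big)\chi .$$
The squares of these two coefficients add up to $1-g$. Hence $\mathcal E(N)=(1-g)N$. ∎

**Remark 1.** A vector $f$ with $Pf\le f$ is constant, so $\mathcal E$ decreases no diagonal matrix. It does decrease $B_1$, by $gN$. This decrease will pay for the randomness of the channel. □

**Lemma 4.** Let $X>0$, $r>0$ and $0<\varepsilon\le1$, and let $c$ be a nonzero row vector. Put
$$X^+=(X^{-1}+\pi c'c/r)^{-1},\qquad \ell=X^+c'/r,\qquad \kappa=c\ell .$$
Then $\pi\kappa\le\ln(\det X/\det X^+)$. If $b\ge0$ and $b^+:=b+17\kappa/\varepsilon\le1$, then
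$$(I-D\otimes\ell c)(B_b\otimes X)(I-D\otimes\ell c)'+\frac r{1+\varepsilon}D\otimes\ell\ell'\ \le\ B_{b^+}\otimes X^+ .\tag{7}$$

**Proof.** Let $t=cXc'$. Then $\ell=Xc'/(r+\pi t)$, $\kappa=t/(r+\pi t)$ and $\det X^+/\det X=1-\pi\kappa$. This gives the first claim.

Write $X=X_\perp+Y$ with $Y=Xc'cX/t$. Then $X_\perp\ge0$, $cX_\perp=0$, and
$$X^+=X_\perp+(1-\pi\kappa)Y,\qquad \ell cY=\kappa Y,\qquad r\ell\ell'=\kappa(1-\pi\kappa)Y .$$
The left side of (7) is therefore $B_b\otimes X_\perp+\Xi\otimes Y$, where
$$\Xi=(I-\kappa D)B_b(I-\kappa D)+\frac{\kappa(1-\pi\kappa)}{1+\varepsilon}D .$$
Since $B_b\le B_{b^+}$, it suffices to show that $\Xi\le(1-\pi\kappa)B_{b^+}$.

We have $DB_bD\le2D$, $2\kappa\le\varepsilon/4$ and $(1+\varepsilon)^{-1}\le1-\varepsilon/2$. Hence
$$\Xi\le B_b-\kappa(1+\varepsilon/4)D-\kappa b(DN+ND).$$
Put $\bar\pi=1-\pi$. In the basis $(\varphi,\chi)$, we have $N=\operatorname{diag}\{0,1\}$, and $D$ is the projection onto $(\sqrt\pi,\sqrt{\bar\pi})'$. In this basis, $(1-\pi\kappa)B_{b^+}-\Xi$ is at least
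$$\begin{bmatrix}\kappa\pi\varepsilon/4&\kappa\sqrt{\pi\bar\pi}\,(1+b+\varepsilon/4)\\ \kappa\sqrt{\pi\bar\pi}\,(1+b+\varepsilon/4)&\ b^+-b-\pi\kappa(1+b^+)+\kappa\bar\pi(1+2b+\varepsilon/4)\end{bmatrix}.$$
The first diagonal entry is positive. Its Schur complement is
$$b^+-b-\kappa(1+\pi b^+)-\frac{4\kappa\bar\pi(1+b)^2}{\varepsilon}\ \ge\ \frac\kappa\varepsilon\big(17-(1+\pi)-16\bar\pi\big)\ \ge\ 0 .\qquad∎$$

### 3.2 Performance of the sequential estimator

Suppose that the $K$-reduced system is MS detectable. A *schedule* for $K^c$ is a list $(i_1,u_1),\ldots,(i_J,u_J)$ with $i_j\in K^c$, $u_j>0$, and $\sum_{j:i_j=i}u_j=1$ for each $i\in K^c$. A measurement may thus be used in several portions. With $r_j=R_{i_j}/u_j$, compute off-line
$$X^{(0)}(\theta)=\Big(X^K(\theta)^{-1}+\sum_{i\in K}\frac{\theta_i}{R_i}C_i'C_i\Big)^{-1},$$
$$X^{(j)}(\theta)=\Big(X^{(j-1)}(\theta)^{-1}+\frac{\pi_{i_j}}{r_j}C_{i_j}'C_{i_j}\Big)^{-1},\qquad \ell_j(\theta)=X^{(j)}(\theta)C_{i_j}'/r_j .\tag{8}$$
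At time $k$, with $\theta=\gamma_K(k)$, the estimator performs
$$\begin{aligned}\hat x^{(0)}&=\hat x(k)+\sum_{i\in K}\gamma_i(k)\,X^{(0)}(\theta)C_i'R_i^{-1}\,[y_i(k)-C_i\hat x(k)],\\ \hat x^{(j)}&=\hat x^{(j-1)}+\gamma_{i_j}(k)\,\ell_j(\theta)\,[y_{i_j}(k)-C_{i_j}\hat x^{(j-1)}],\qquad 1\le j\le J,\\ \hat x(k+1)&=A\hat x^{(J)} .\end{aligned}\tag{9}$$
By induction on $j$, this is a jump estimator of the form (2). A channel outside $K$ only switches its own corrections on or off.

The *load* of a channel $i\notin K$, and the *allowance* of any channel $i$, are
$$\Lambda_i(\theta)=\sum_{j:\,i_j=i}\ln\frac{\det X^{(j-1)}(\theta)}{\det X^{(j)}(\theta)},\qquad \delta_i=\frac{\varepsilon g_i\pi_i}{17}.$$

**Theorem 1.** Let $0<\varepsilon\le1$, and let the $K$-reduced system be MS detectable. Suppose that $\Lambda_i(\theta)\le\delta_i$ for all $i\notin K$ and all $\theta$. Then (9) is MS stable over the original channels, and its stationary error covariance satisfies $\hat\Sigma\le(1+\varepsilon)\Sigma_K$.

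**Proof.** *Step 1: separating the noises.* For a fixed full mode, the noise $v_i$ with $i\notin K$ enters $x-\hat x^{(J)}$ with a coefficient $\sum_{j:i_j=i}a_j$, where $a_j\in\mathbb R^n$ comes from correction $j$. By the Cauchy–Schwarz inequality,
$$R_i\Big(\sum_{j:i_j=i}a_j\Big)\Big(\sum_{j:i_j=i}a_j\Big)'\le\sum_{j:i_j=i}r_j\,a_ja_j' .$$
So (3) is dominated by the recursion in which correction $j$ has its own uncorrelated noise of variance $r_j$.

*Step 2: extension to full matrices.* For each $\theta$, arrange the matrices $W(\theta,\eta)$, $\eta\in\{0,1\}^{K^c}$, as a block diagonal matrix $\mathbf W(\theta)$ on $\big(\bigotimes_{i\notin K}\mathbb R^2\big)\otimes\mathbb R^n$. Let $D_i$ denote $D$ acting on factor $i$. Let $W\mapsto M_\theta WM_\theta'+\Omega_\theta$ be the covariance update for the first line of (9). It is a Kalman update, and it sends $X^K(\theta)$ to $X^{(0)}(\theta)$.

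The dominating recursion is the composition of the following maps:

- (a) $\mathbf W\mapsto(I\otimes M_\theta)\mathbf W(I\otimes M_\theta)'+I\otimes\Omega_\theta$;
- (b) for $j=1,\ldots,J$ in turn, $\mathbf W\mapsto(I-D_{i_j}\otimes\ell_jC_{i_j})\mathbf W(I-D_{i_j}\otimes\ell_jC_{i_j})'+r_jD_{i_j}\otimes\ell_j\ell_j'$;
- (c) $\mathbf W\mapsto(I\otimes A)\mathbf W(I\otimes A)'+I\otimes Q$;
- (d) $\mathbf W(\theta)\mapsto\sum_{\bar\theta}P_K(\theta,\bar\theta)\big(\bigotimes_{i\notin K}\mathcal E_i\otimes\mathrm{id}\big)(\mathbf W(\bar\theta))$.

For (d) this follows from Lemma 3. Each map is a sum of congruences plus a constant. Hence each is defined and monotone on all symmetric matrices, block diagonal or not.

*Step 3: a product supersolution.* Let
$$\mathbf W^*(\theta)=(1+\varepsilon)\Big(\bigotimes_{i\notin K}B^{(i)}_{1-g_i}\Big)\otimes X^K(\theta),$$
where $B_b^{(i)}$ is the matrix $B_b$ of channel $i$. Since $B_b^{(i)}\ge I_2$, identity factors in the constant terms of (a)–(c) may be replaced by such matrices in an upper bound.

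After (a), the bound has the same form, with $X^{(0)}(\theta)$ in place of $X^K(\theta)$. In step $j$ of (b), apply Lemma 4 to factor $i_j$. This replaces $X^{(j-1)}$ by $X^{(j)}$ and raises the parameter $b$ of that factor by $17C_{i_j}\ell_j/\varepsilon$. The total increase for factor $i$ is at most
$$\frac{17\Lambda_i(\theta)}{\varepsilon\pi_i}\le g_i .$$
Its parameter thus stays in $[1-g_i,1]$, as Lemma 4 requires. After (c), the bound is
$$(1+\varepsilon)\Big(\bigotimes_{i\notin K}B_1^{(i)}\Big)\otimes\big(AX^{(J)}(\theta)A'+Q\big).$$
Now $X^{(J)}(\theta)=(X^K(\theta)^{-1}+S_K(\theta))^{-1}$. By Lemma 3 and the fixed-point equation of (4), map (d) sends this family to $\mathbf W^*$.

*Step 4: conclusion.* By monotonicity, all iterates of (3) from zero are bounded by $\mathbf W^*$. So (9) is MS stable, and the stationary solution $W$ obeys the same bound. Multiply this bound on the right by $\big(\bigotimes_{i\notin K}\varphi_i\big)\otimes I_n$ and on the left by its transpose. Since $\varphi_i'B_b^{(i)}\varphi_i=1$, we obtain
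$$\sum_\eta\mu_{K^c}(\eta)W(\theta,\eta)\le(1+\varepsilon)X^K(\theta).$$
Averaging over $\theta$ completes the proof. ∎

## 4 MS Detectability and Near-Optimal Stationary Estimator

The loads in Theorem 1 depend on $X^K$. This solution changes with $K$ and can be arbitrarily large near the boundary of MS detectability. We control it by one sequence that does not depend on $K$.

### 4.1 A common upper bound

Let
$$\mathcal T_i(X)=(1-\lambda_i)X+\lambda_i(X^{-1}+C_i'C_i/R_i)^{-1}.$$
This is the modified Riccati update of [2], with the rate used in [1, Theorem 6]. It is monotone and concave, and $(1-\lambda_i)X\le\mathcal T_i(X)\le X$. Define
$$V_0=Q,\quad V_{k,1}=V_k,\quad V_{k,i+1}=\mathcal T_i(V_{k,i}),\quad V_{k+1}=AV_{k,m+1}A'+Q .$$
The sequence $V_k$ is nondecreasing and may be unbounded. The numbers $t_{k,i}=C_iV_{k,i}C_i'$ increase to limits $t_i\in(0,\infty]$. We have $t_i<\infty$ exactly when $C_iV_kC_i'$ is bounded. By the matrix inversion lemma,
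$$V_{k,i+1}^{-1}=V_{k,i}^{-1}+s_{k,i}C_i'C_i,\qquad s_{k,i}=\frac{\lambda_i}{R_i+(1-\lambda_i)t_{k,i}} .\tag{10}$$

**Lemma 5.**

(i) $X_k^K(\theta)\le V_k$ for all $K$, $\theta$ and $k$.

(ii) For every $k$,
$$a_k:=\ln\det\Big(I+V_k\sum_is_{k,i}C_i'C_i\Big)=-\sum_i\ln\Big(1-\frac{\lambda_it_{k,i}}{R_i+t_{k,i}}\Big)\le2\mathcal I .$$

**Proof.** (i) Assume the claim for $k$, and fix $\theta$. Let $\beta_1,\ldots,\beta_m$ be independent Bernoulli variables, with success probability $P_i(\theta_i,1)$ for $i\in K$ and $\pi_i$ for $i\notin K$. Each of these probabilities is at least $\lambda_i$. Put
$$U_i=\Big(V_k^{-1}+\sum_{j<i}\beta_jC_j'C_j/R_j\Big)^{-1}.$$
By independence and concavity, $\mathbb E[U_{i+1}]\le\mathbb E[\mathcal T_i(U_i)]\le\mathcal T_i(\mathbb E[U_i])$. Hence $\mathbb E[U_{m+1}]\le V_{k,m+1}$. Monotonicity of (4) and convexity of the inverse give
$$X_{k+1}^K(\theta)\le A\,\mathbb E[U_{m+1}]A'+Q\le V_{k+1}.$$

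(ii) By (10), both expressions equal $\sum_i\ln(1+s_{k,i}t_{k,i})$. The second shows that $a_k$ is nondecreasing.

Also by (10), $V_k$ is the Kalman covariance of a lossless system with initial covariance $Q$ and measurement noise variances $1/s_{k,i}$. The determinant of the output covariance is the product of the innovation variances. Therefore
$$\sum_{k<l}a_k=\ln\det(I+\mathbf S\mathbf G),$$
where $\mathbf S=\operatorname{diag}\{s_{k,i}\}$ and $\mathbf G$ is the covariance of $(C_ix(k))_{k<l,\,i\in[m]}$.

The right side is monotone in both $\mathbf S$ and $\mathbf G$. Raise $s_{k,i}$ to $\pi_i/R_i$, and raise the initial covariance to $\Sigma_\emptyset\ge Q$. The Kalman filter is then in steady state, and the expression equals $2l\mathcal I$. Thus $\sum_{k<l}a_k\le2l\mathcal I$ for every $l$. Since $a_k$ is nondecreasing, $a_k\le2\mathcal I$. ∎

### 4.2 MS detectability

**Theorem 2.** Let $K_0=\{i:t_i=\infty\}$. The system is MS detectable if and only if the $K_0$-reduced system is MS detectable. Moreover,
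$$M(A)^2\prod_{i\in K_0}(1-\lambda_i)\ge1 .\tag{11}$$
In particular, $2^{|K_0|}\le M(A)^2$ if $\lambda_i\ge1/2$ for all $i$.

**Proof.** Necessity follows from Lemma 2. For sufficiency, write $K=K_0$. Split MS stable gains of the reduced system as $[L_\theta^1\ L_\theta^2]$, according to $K$ and $K^c$. Put
$$\tilde A_\theta=A-L_\theta^1\Gamma_\theta C_K-L_\theta^2C_{K^c}.$$
Bound the full Riccati iteration from above by using the gains $[L_\theta^1\ 0]$. Their closed-loop matrix is $\tilde A_\theta+L_\theta^2C_{K^c}$. For any $\zeta>0$,
$$(\tilde A_\theta+L^2_\theta C_{K^c})X_k(\tilde A_\theta+L^2_\theta C_{K^c})'\le(1+\zeta)\tilde A_\theta X_k\tilde A_\theta'+(1+\zeta^{-1})L^2_\theta C_{K^c}X_kC_{K^c}'(L^2_\theta)' .$$
The last term is bounded in $k$, by Lemma 5(i) and the definition of $K_0$. Hence $\bar X_k(\theta)=\sum_\eta\mu_{K^c}(\eta)X_k(\theta,\eta)$ satisfies
$$\bar X_{k+1}(\theta)\le(1+\zeta)\sum_{\bar\theta}P_K(\theta,\bar\theta)\tilde A_{\bar\theta}\bar X_k(\bar\theta)\tilde A_{\bar\theta}'+c_\zeta I$$
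for a constant $c_\zeta$. For small $\zeta$, the linear part has spectral radius less than one. So $X_k$ is bounded, and Lemma 1 applies.

To prove (11), let $k\to\infty$ in Lemma 5(ii). This gives
$$-\sum_{i\in K_0}\ln(1-\lambda_i)\le2\mathcal I .$$
Now replace $Q$ by $aQ$ with $0<a\le1$. Since $\mathcal T_i(aX)\ge a\mathcal T_i(X)$, the new sequence lies between $aV_k$ and $V_k$. Thus $K_0$ does not change. By (6) and dominated convergence, $\mathcal I\to\ln M(A)$ as $a\to0$. ∎

The $2^m$ LMIs of [1, Proposition 1] can therefore be replaced, without conservatism, by the $2^{|K_0|}$ LMIs of the reduced system.

### 4.3 A near-optimal stationary estimator

For a matrix $G\ge0$ indexed by $H\subseteq[m]$, and for $u\in[0,1]^H$, put
$$F_G(u)=\ln\det\big(I+G\operatorname{diag}\{u_i\pi_i/R_i\}\big).$$

**Lemma 6.** Suppose that
$$F_G(\mathbf 1_H)-F_G(\mathbf 1_{H\setminus T})\le\delta(T)\qquad\text{for all }T\subseteq H.\tag{12}$$
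Then there is a schedule for $H$, of length at most $2|H|$, with the following property. If (8) starts from any $X^{(0)}>0$ with $C_HX^{(0)}C_H'\le G$, then the load of each $i\in H$ is at most $\delta_i$.

**Proof.** See the Appendix. ∎

The main result follows.

**Theorem 3.** Let $0<\varepsilon\le1$ and $\tau=\max_i\pi_i/\lambda_i$. Under the assumptions of Section 2, there are a set $K\subseteq[m]$ with
$$\sum_{i\in K}g_i\pi_i\le\frac{72\,\tau\,\mathcal I}{\varepsilon}\tag{13}$$
and a schedule for $K^c$ such that the following hold.

1) The system is MS detectable if and only if the $K$-reduced system is MS detectable.

2) In that case the estimator (9) is MS stable, and
$$\Sigma_K\le\Sigma^*\le\hat\Sigma\le(1+\varepsilon)\Sigma_K .\tag{14}$$

3) The estimator is obtained from $2^{|K|}$ CAREs. It stores at most $2m\,2^{|K|}$ gain vectors and uses $O(n^2+nm)$ operations per step.

**Proof.** Let $K_1=\{i:t_i>R_i\}$ and $H_1=K_1^c$. As $k\to\infty$, each $i\in K_1$ contributes at least $\lambda_i/2$ to the sum in Lemma 5(ii). Hence
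$$\sum_{i\in K_1}g_i\pi_i\le\tau\sum_{i\in K_1}\lambda_i\le4\tau\mathcal I .\tag{15}$$

The limit $G=\lim_kC_{H_1}V_kC_{H_1}'$ is finite. For $i\in H_1$, (10) gives $\pi_i/R_i\le2\tau s_{k,i}$. Since $\ln(1+2\tau x)\le2\tau\ln(1+x)$ for $x\ge0$,
$$F_G(\mathbf 1_{H_1})=\lim_k\ln\det\Big(I+V_k\sum_{i\in H_1}\frac{\pi_i}{R_i}C_i'C_i\Big)\le2\tau\lim_ka_k\le4\tau\mathcal I .$$

Choose $H\subseteq H_1$ to minimize $F_G(\mathbf 1_H)-\delta(H)$, and set $K=H^c$. Comparing $H$ with $H_1$ gives
$$\delta(H_1\setminus H)\le F_G(\mathbf 1_{H_1})-F_G(\mathbf 1_H)\le4\tau\mathcal I .$$
Thus $\sum_{i\in H_1\setminus H}g_i\pi_i\le68\tau\mathcal I/\varepsilon$. Together with (15), this proves (13).

Comparing $H$ with $H\setminus T$ gives (12) for the principal submatrix $G_H$. Take the schedule of Lemma 6. If the $K$-reduced system is MS detectable, then Lemma 5(i) gives, for every $\theta$,
$$C_HX^{(0)}(\theta)C_H'\le C_HX^K(\theta)C_H'\le G_H .$$
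All loads are therefore within their allowances. By Theorem 1, (9) is MS stable and $\hat\Sigma\le(1+\varepsilon)\Sigma_K$. Lemmas 1 and 2 give the remaining parts of 1) and 2). Statement 3) follows from $|K|+J\le2m$. ∎

**Corollary 1.** If $p_i,q_i\in[\alpha,1-\alpha]$ for all $i$, then $|K|\le36\,\mathcal I/(\alpha^3\varepsilon)$. Fix $A$, $Q$, $\alpha$ and $\varepsilon$, and let $m$ grow.

(i) If $\sum_i\|C_i\|^2/R_i$ stays bounded, then so does the number of CAREs.

(ii) If $\max_i\|C_i\|^2/R_i$ stays bounded, then the number of CAREs is $O\big(m^{13n/(\alpha^3\varepsilon)}\big)$.

**Proof.** We have $\pi_i\ge\lambda_i\ge\alpha$ and $g_i\ge4\alpha(1-\alpha)\ge2\alpha$. So (13) gives the bound on $|K|$. By (6), $\mathcal I=O(1)$ in case (i), and $\mathcal I\le\frac n2\ln m+O(1)$ in case (ii). ∎

With enough redundancy, no channel has to be retained.

**Corollary 2.** Let $0<\varepsilon\le1$, and suppose that (12) holds with $H=[m]$ and $G=C\Sigma_\emptyset C'$. Then an estimator (9) with $K=\emptyset$, and hence with constant gains, is MS stable and satisfies
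$$\operatorname{tr}\hat\Sigma\le(1+\varepsilon)\liminf_k\operatorname{tr}\mathbb E[\Pi_k].$$
The hypothesis holds if each tuple $(C_i,R_i,p_i,q_i)$ occurs at least $d$ times, where $d\ge34\,\mathcal I/(\varepsilon\min_ig_i\pi_i)$.

**Proof.** The first claim follows from Lemma 6, Theorem 1 and Lemma 2. For the second, deleting the sensors in $T$ leaves an information matrix of at least $\max\{0,1-|T|/d\}S_\emptyset$. The function $a\mapsto\ln\det(I+a\Sigma_\emptyset S_\emptyset)$ is concave and vanishes at zero. So the left side of (12) is at most $2\mathcal I|T|/d\le\delta(T)$. ∎

### 4.4 Finding the retained channels

The limits $t_i$ and $G$ can be obtained from one semidefinite program with $O(m)$ constraints, even when $V_k$ is unbounded.

**Proposition 1.** Put $Z_i=Z+\sum_{j<i}s_jC_j'C_j$. Maximize $\operatorname{tr}Z+\sum_is_i$ over $Z\ge0$ and $s_i,z_i\ge0$, subject to
$$Z_i\ge z_iC_i'C_i,\qquad(\lambda_i-R_is_i)(R_iz_i+1-\lambda_i)\ge\lambda_i(1-\lambda_i),\qquad i\in[m],$$
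$$\begin{bmatrix}Q^{-1}-Z&-Q^{-1}A\\-A'Q^{-1}&Z_{m+1}+A'Q^{-1}A\end{bmatrix}\ge0 .$$
Every maximizer has $Z=\lim_kV_k^{-1}$ and $s_i=\lambda_i/(R_i+(1-\lambda_i)t_i)$. Moreover, $G=C_{H_1}Z^\dagger C_{H_1}'$.

**Proof.** See the Appendix. ∎

The product constraints are $2\times2$ LMIs. The set $H$ in Theorem 3 is then found by minimizing a submodular function. Neither step enumerates the $2^m$ modes.

**Remark 2.** MS detectability does not involve $Q$, so Theorem 2 also covers singular $Q$, with $K_0$ computed from any positive definite matrix. For performance with singular $Q$, apply Theorem 3 to $Q+aI$ and let $a\to0$ along a sequence on which $K$ is constant. This gives (13), with $\mathcal I$ defined by (6). It also shows that the infimal costs of the original and reduced systems differ by a factor of at most $1+\varepsilon$. □

**Remark 3.** The constants are conservative, so (13) is informative only for large networks. If $\mathcal I$ grows in proportion to $m$, Theorem 3 may give no reduction. □

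## 5 Examples

### 5.1 MS detectability

The first plant in [1, Section 5] has eigenvalues $1$, $1.2$ and $1.3$, so $M(A)^2=2.4336$. Observe it with any number of sensors such that $(C,A)$ is detectable and $\lambda_i\ge1/2$ for all $i$. Theorem 2 gives $|K_0|\le1$. Once $K_0$ is found, at most two LMIs decide MS detectability.

The bound (11) is sharp. Take a scalar plant, $C_i=1$, and $m$ identical channels with $p+q\le1$, so that $\lambda_i=q$. Choose $A$ with $A^2(1-q)^m=1$. In the mode where all packets are lost, the inequality $W>\mathcal L(W)$ would require $A^2(1-q)^m<1$. So the system is not MS detectable. Every reduced system with $K\ne[m]$ has a lossless sensor and is MS detectable. All $m$ channels must therefore be retained, and (11) holds with equality.

### 5.2 The order $\mathcal I/\varepsilon$

Let $A=C=R=I_m$, $Q=aI_m$ and $p_i=q_i=1/2$. Then $\Sigma_K$ is diagonal. Its entries are
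$$\bar x=a+\sqrt{a^2+2a}\quad(i\in K),\qquad x=\tfrac a2+\sqrt{\tfrac{a^2}4+2a}\quad(i\notin K).$$
Given $\varepsilon\le1/14$, choose $a$ so that $x=14\varepsilon$. Since $a=x^2/(x+2)$, we have $\bar x-x\ge a/2\ge x^2/6$. Also, $\mathcal I=\frac m2\ln(1+x/2)\le mx/4$.

If $|K|\le m/2$, then
$$\frac{\operatorname{tr}\Sigma^*}{\operatorname{tr}\Sigma_K}\ge\frac{2\bar x}{\bar x+x}\ge1+\frac x{13}>1+\varepsilon .$$
Every set satisfying (14) thus has $|K|>m/2\ge\mathcal I/(7\varepsilon)$. This lower bound concerns the reduction (14). It is not a complexity bound for all estimators.

## 6 Conclusion

For independent two-state channels with transition probabilities bounded away from $0$ and $1$, and with $Q>0$, a stationary estimator within $1+\varepsilon$ of the optimum needs only $2^{O(\mathcal I/\varepsilon)}$ CAREs. It uses all the sensors and exists whenever the optimal one does. This gives a method with a performance guarantee for the fusion problem left open in [1]. MS detectability reduces exactly to a number of channels controlled by the Mahler measure. Whether a similar reduction holds for the mean covariance of the TVKF, beyond the case of Corollary 2, is not settled here.

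## Appendix

**Proof of Lemma 6.** The case $H=\emptyset$ is trivial. We first prove a claim by a rate-splitting argument in the manner of [19].

*Claim.* Let $F$ be continuous, let $u$ be a base point, and let $d\ge0$ be supported on a nonempty set $H$. Write $d_T$ for $d$ with the entries outside $T$ set to zero. Suppose that
$$F(u+d)-F(u+d_{H\setminus T})\le\beta(T)\qquad\text{for all }T\subseteq H.\tag{16}$$
Then there is an increasing path from $u$ to $u+d$ with at most $2|H|-1$ axis-parallel segments, such that the increments of $F$ in direction $i$ total at most $\beta_i$ for each $i$.

We use induction on $|H|$. The case $|H|=1$ is (16). Otherwise fix $i\in H$. For $0\le\xi\le d_i$, let $d^\xi$ be $d$ with its $i$th entry lowered by $\xi$. Let $\beta^\xi$ be $\beta$ with its $i$th entry lowered by $F(u+d)-F(u+d^\xi)$. For $T\ni i$, the slack in (16) for $(d^\xi,\beta^\xi)$ does not depend on $\xi$.

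Take the largest $\xi$ for which $(d^\xi,\beta^\xi)$ satisfies (16). The last segment of the path will run from $u+d^\xi$ to $u+d$.

If $\xi=d_i$, this segment respects $\beta_i$ by (16) with $T=\{i\}$. The induction hypothesis for $H\setminus\{i\}$ gives the rest of the path.

If $\xi<d_i$, then by continuity (16) is an equality for $(d^\xi,\beta^\xi)$ and some nonempty $T\not\ni i$. For $T_1\subseteq H\setminus T$, subtract this equality from the inequality for $T\cup T_1$. The result is (16) for the set $H\setminus T$ with base point $u$. The inequalities for subsets of $T$ are (16) for the set $T$ with base point $u+d^\xi_{H\setminus T}$. Join the two paths given by induction, and append the last segment. The number of segments is at most
$$(2|H\setminus T|-1)+(2|T|-1)+1=2|H|-1.$$
This proves the claim.

Apply the claim with $F=F_G$, $u=0$, $d=\mathbf 1_H$ and $\beta=\delta$. The directions and lengths of the nonzero segments form a schedule. Put $\hat G=C_HX^{(0)}C_H'$. Step $j$ adds to the load the amount
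$$\ln\big(1+\pi_{i_j}C_{i_j}X^{(j-1)}C_{i_j}'/r_j\big),$$
which is the increment of $F_{\hat G}$ along segment $j$.

The quantity $C_{i_j}X^{(j-1)}C_{i_j}'$ is the least error variance in linearly estimating coordinate $i_j$ of a vector with covariance $\hat G$ from the earlier noisy observations in the schedule. It is a minimum of functions that are nondecreasing in $\hat G$. Since $\hat G\le G$, each increment of $F_{\hat G}$ is at most the corresponding increment of $F_G$. ∎

**Proof of Proposition 1.** The product constraint is equivalent to
$$s_i\le\frac{\lambda_iz_i}{R_iz_i+1-\lambda_i},$$
whose right side increases with $z_i$. The last constraint is equivalent to
$$x'Zx\le u'Z_{m+1}u+(x-Au)'Q^{-1}(x-Au)\qquad\text{for all }x,u.\tag{17}$$

Consider a feasible point. Taking $u=0$ gives $Z\le V_0^{-1}$. If $Z_i\le V_{k,i}^{-1}$, then $z_i\le1/t_{k,i}$. Hence $s_i\le s_{k,i}$, and (10) gives $Z_{i+1}\le V_{k,i+1}^{-1}$. If $Z_{m+1}\le V_{k,m+1}^{-1}$, then (17) and (5) give $Z\le V_{k+1}^{-1}$. By induction, $Z\le\lim_kV_k^{-1}$ and $s_i\le\lim_ks_{k,i}$.

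These limits, with $z_i=1/t_i$, are feasible by passage to the limit in (10) and (5). They are therefore the unique optimal $Z$ and $s_i$.

Finally, for any vector $b$, the numbers $b'V_kb=\max_x\{2b'x-x'V_k^{-1}x\}$ increase to $\sup_x\{2b'x-x'Zx\}$. When finite, this supremum equals $b'Z^\dagger b$. Taking $b$ in the range of $C_{H_1}'$ gives the formula for $G$. ∎
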